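# The Exact Limits of Least-Privilege Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-privilege learning asks for representations that serve a task and reveal little beyond its label. Stadler et al. (2024) proved that a representation's utility cannot exceed its leakage if every label is possible for every input, and left other data distributions open. We determine the *exact trade-off for every finite data distribution*, with utility measured by Arimoto's information of any order $\alpha\in[1,\infty]$. Our bound holds for any number of records and is attained in the limit of many records. It is a bottleneck problem in which an adversary may replace each label with any other plausible label. The earlier inequality turns out to need only *one* label that is plausible for all inputs, and no weaker condition on the support suffices. For a general support, the largest possible excess of utility over leakage per record is the logarithm of its fractional covering number. For a single record, we also give the exact optimum as a linear program.

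## 1. Introduction

A user of machine learning as a service (MLaaS) wants the provider to compute one thing from her data, such as a label for an image. She may send a feature representation in place of the image, but the representation can still support inferences she never agreed to.

**Least-Privilege Learning.** Stadler et al. (2024) made this concern precise. Their *least-privilege principle* (LPP) with parameter $\gamma$ considers an adversary who already knows the task label. It requires that the representation multiply her chance of guessing any attribute by at most $2^\gamma$. Their main result, Theorem 2, is that if $P_{Y|X}$ is strictly positive, every such representation $Z$ obeys

$$I_\alpha(Y;Z)\le\gamma,\qquad \alpha\in\{1,\infty\}.\tag{1}$$

**What Remains Open.** Inequality (1) does not say how much utility can be achieved. It also stops applying once a single label is impossible for a single input, as when annotators confuse only neighbouring classes. Stadler et al. ask whether such distributions allow a better trade-off.

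**Contributions.** This paper settles both questions.

1. We find the optimal utility per record, $B_\alpha(\gamma)$, for every finite distribution and every $\alpha\in[1,\infty]$. It bounds every feature map, on one record or many, and an explicit feature map attains it asymptotically (Theorem 1).
2. We show that $B_\alpha(\gamma)\le\gamma$ whenever one label is plausible for all inputs. For $\gamma>0$ this improves (1) strictly, except in a case that we identify exactly (Corollary 2).
3. For every support, we compute the largest possible excess of utility over leakage. This yields a necessary and sufficient condition on the support for (1) (Theorem 2).
4. We show that, for a single record, it is optimal to release a random set containing the input. The best such map solves a linear program (Theorem 3).

**Related Work.** To our knowledge, (1) is the best previous bound for the LPP. Issa et al. (2020) introduced its leakage measure, conditional maximal leakage. Trade-offs under *unconditional* maximal leakage have been studied for cipher systems (Issa et al., 2020), hypothesis testing (Liao et al., 2017), hard distortion (Liao et al., 2018) and zero-error coding (Liu et al., 2021). Under strict positivity the two leakage measures coincide (Stadler et al., 2024). The main difficulty addressed here is the general case, where they differ.

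Our proofs borrow from source coding with a helper. The auxiliary variable in our upper bound is that of Wyner (1975) and Ahlswede & Körner (1975). For $\alpha>1$ we use a change of measure with a soft Markov constraint (Oohama, 2019; Tyagi & Watanabe, 2018). Takeuchi & Watanabe (2022) and Wu & Joudeh (2025) obtain strong converse exponents similar in form to our formula for $\alpha>1$. These works constrain the size of a message, whereas we constrain its leakage given the labels.

## 2. Problem Setup

**Notation.** An input $X\in\mathbb X$ and its task label $Y\in\mathbb Y$ have joint law $P$. Logarithms are in base 2, $[t]^+=\max\{t,0\}$, $D$ is relative entropy, and $h$ is binary entropy. We write $Y-X-U$ for a Markov chain and $X^i$ for $(X_1,\dots,X_i)$.

**Assumptions on the Data Distribution.** We assume only that $\mathbb X$ and $\mathbb Y$ are finite, and we discard values of probability zero. The support of $P$ determines the sets

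$$N(x)=\{y:P(x,y)>0\},\qquad \mathbb X_y=\{x:P(x,y)>0\}.$$

Labels in $N(x)$ are *plausible* for $x$. A label is *universal* if it is plausible for every input. Strict positivity means that all labels are universal. We write $x^n\sim y^n$ if $y_i\in N(x_i)$ for all $i$.

**Problem Setup.** A user holds $n$ independent records $(X_i,Y_i)$ with law $P$. She shares a representation $Z$ drawn from a *feature map* $W(z\mid x^n)$, which may be any randomised map with finitely many outputs. The map does not see the labels, so $Y^n-X^n-Z$. The setting of (1) is $n=1$. Larger $n$ covers representations of a batch, such as model updates.

## 3. The Exact Least-Privilege and Utility Trade-Off

We keep the utility and leakage measures of Stadler et al. (2024). All proofs are in Appendix A.

### 3.1 Utility Measure

For $\alpha\in(1,\infty]$, put $\beta=\alpha/(\alpha-1)$, with $\beta=1$ at $\alpha=\infty$. Arimoto's (1977) information is

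$$I_\alpha(Y;Z)=H_\alpha(Y)-H_\alpha(Y\mid Z),\qquad H_\alpha(Y\mid Z)=-\beta\log\sum_z\|P_{YZ}(\cdot,z)\|_\alpha ,$$

where $H_\alpha(Y)=-\beta\log\|P_Y\|_\alpha$. For $\alpha=1$ it is Shannon's mutual information. For $\alpha=\infty$ it is the logarithm of the factor by which $Z$ improves the best accuracy in guessing $Y$.

### 3.2 Leakage Measure

The leakage of a feature map is

$$\mathcal L(X^n\to Z\mid Y^n)=\sup_{S-(X^n,Y^n)-Z}\log\frac{\max_g\Pr[S=g(Z,Y^n)]}{\max_g\Pr[S=g(Y^n)]},$$

where $S$ ranges over finite-valued attributes. By Issa et al. (2020, Theorem 6) and the chain $Y^n-X^n-Z$,

$$\mathcal L(X^n\to Z\mid Y^n)=\log\max_{y^n}\sum_z\ \max_{x^n:\,x^n\sim y^n}W(z\mid x^n).\tag{2}$$

The best utility per record under a budget of $\gamma\ge0$ per record is

$$F_{\alpha,n}(\gamma)=\frac1n\sup\big\{I_\alpha(Y^n;Z):\ \mathcal L(X^n\to Z\mid Y^n)\le n\gamma\big\}.$$

Thus (1) reads $F_{\alpha,1}(\gamma)\le\gamma$.

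### 3.3 Strawman Approach: Existing Bottlenecks

One might expect the cost of a per-record feature $U$ to average out to $I(X;U\mid Y)$, as in the conditional entropy bottleneck (CEB) of Fischer (2020). This is too optimistic. If $Y$ is a uniform bit $X$ flipped with small probability $p>0$, then $U=X$ has cost $h(p)$ and utility $1-h(p)$. Inequality (1), applied to $P^n$, rules this out.

The cost $I(X;U)$ of the information bottleneck (Tishby et al., 2000) is too pessimistic. If $Y=X$, releasing $X$ leaks nothing beyond the label.

### 3.4 The Least-Privilege Bottleneck

Formula (2) takes the worst label sequence, however unlikely. The correct cost therefore lets an adversary choose the labels.

**Definition 1 (Relabelling Leakage).** Let $(U,X)$ have law $Q$. A *relabelling* is a random label $Y'$ drawn from a kernel $V(\cdot\mid u,x)$ supported on $N(x)$. Define

$$\Gamma(Q)=I(U;X)-\min_{Y'}I(U;Y').$$

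The relabelling may depend on $U$ as well as on $X$. For a law $Q$ of $(U,X,Y)$, we compute $\Gamma(Q)$ from the marginal of $(U,X)$.

**Definition 2 (Least-Privilege Bottleneck).** For $\alpha=1$, let

$$B_1(\gamma)=\max\big\{I_Q(Y;U):\ Q=P_{XY}Q_{U|X},\ \Gamma(Q)\le\gamma\big\}.\tag{3}$$

For $\alpha\in(1,\infty]$, let

$$B_\alpha(\gamma)=H_\alpha(Y)-\min_{Q_{UXY}}\Big\{H_Q(Y\mid U)+\beta\,\Delta(Q)+\beta\,[\Gamma(Q)-\gamma]^+\Big\},\tag{4}$$

where $\Delta(Q)=D(Q_{UXY}\,\|\,P_{XY}Q_{U|X})$ and $H_\alpha(Y)$ is computed under $P$.

The alphabet $\mathbb U$ of $U$ may be any finite set. By Lemma 3, both optima are attained with $|\mathbb U|\le|\mathbb X|+|\mathbb Y|+1$. Formula (4) replaces the two constraints in (3) with penalties of weight $\beta$.

**Theorem 1 (Exact LPP and Utility Trade-Off).** *For every finite distribution $P$ and every $\alpha\in[1,\infty]$:*

1. *$F_{\alpha,n}(\gamma)\le B_\alpha(\gamma)$ for all $n\ge1$ and $\gamma\ge0$.*
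2. *$\lim_{n\to\infty}F_{\alpha,n}(\gamma)=B_\alpha(\gamma)$ for all $\gamma>0$.*

For $\gamma>0$, then, $B_\alpha$ is the smallest bound that is valid for every number of records.

**Interpretation.** A feature is charged for all its information about the input. It is refunded only the information about the label that survives every plausible relabelling. The asymptotically optimal feature map draws a feature for each record independently. It then withholds the whole batch with a probability that depends on how revealing the drawn features are.

The same cost governs ordinary classification accuracy.

**Corollary 1 (Average Accuracy).** *Let $a(\gamma)$ be the maximum of $\Pr[U=Y]$ over $Q=P_{XY}Q_{U|X}$ with $\mathbb U=\mathbb Y$ and $\Gamma(Q)\le\gamma$. This is a convex program. If $\mathcal L(X^n\to Z\mid Y^n)\le n\gamma$, then all predictors $g_1,\dots,g_n$ satisfy*

$$\frac1n\sum_{i=1}^n\Pr[g_i(Z)=Y_i]\le a(\gamma).$$

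*For $\gamma>0$, this accuracy is attained as $n\to\infty$.*

**Distributions with a Universal Label.** Let $\tau=\sum_y\min_xP(y\mid x)$, which is positive exactly when a universal label exists. Let $C$ be the Shannon capacity of the channel $P_{X|Y}$ when its inputs are restricted to the labels that maximise $P_Y$.

**Corollary 2.** *Suppose that some label is universal, and let $\gamma>0$. Then $\Gamma(Q)=I_Q(U;X)$ for all $Q$, and:*

1. *$B_1(\gamma)\le(1-\tau)\gamma$.*
2. *$B_\alpha(\gamma)<\gamma$ for $1<\alpha<\infty$.*
3. *$B_\infty(\gamma)\le\gamma$, with equality if and only if $\gamma\le C$.*

If the most likely label is unique, then $C=0$. In that case Theorem 1 is strictly stronger than (1) for every $\alpha$ and every $\gamma>0$.

**General Distributions.** The *fractional covering number* of the support is

$$\rho=\min\Big\{\sum_yv_y:\ v\ge0,\ \sum_{y\in N(x)}v_y\ge1\ \ \forall x\Big\}
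=\max\Big\{\sum_xw_x:\ w\ge0,\ \sum_{x\in\mathbb X_y}w_x\le1\ \ \forall y\Big\}.\tag{5}$$

The two programs are dual, and $\rho\ge1$. We have $\rho=1$ exactly when some probability vector $v$ is supported inside every $N(x)$, that is, when a universal label exists.

**Theorem 2 (Largest Excess of Utility over Leakage).** *Fix $\alpha\in[1,\infty]$ and a support $G\subseteq\mathbb X\times\mathbb Y$. Then*

$$\sup_{P:\ \operatorname{supp}P=G}\ \ \sup_{\gamma>0}\ \big(B_\alpha(\gamma)-\gamma\big)=\log\rho .$$

*Moreover, $I_\alpha(Y;Z)\le\mathcal L(X\to Z\mid Y)$ holds for all $P$ with support $G$ and all single-record feature maps if and only if $G$ has a universal label.*

**A Single Record.** The bound $B_\alpha$ need not be attained at $n=1$. To describe the optimum there, let $\Lambda_\gamma$ be the polytope of weights $\lambda_A\ge0$, indexed by non-empty sets $A\subseteq\mathbb X$, such that

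$$\sum_{A\ni x}\lambda_A=1\quad\forall x,\qquad \sum_{A:\,A\cap\mathbb X_y\ne\emptyset}\lambda_A\le2^\gamma\quad\forall y.$$

Each $\lambda\in\Lambda_\gamma$ defines a *subset map*: on input $x$, release a set $A\ni x$ with probability $\lambda_A$. Write $P(A,y)=\sum_{x\in A}P(x,y)$.

**Theorem 3 (Single-Record Trade-Off).** *For $n=1$, every feature map is a post-processing of a subset map with the same leakage. Hence, for all $\gamma\ge0$,*

$$F_{1,1}(\gamma)=H(Y)-\min_{\lambda\in\Lambda_\gamma}\sum_A\lambda_AP_X(A)\,H(Y\mid X\in A),$$

$$F_{\alpha,1}(\gamma)=H_\alpha(Y)+\beta\log\max_{\lambda\in\Lambda_\gamma}\sum_A\lambda_A\|P(A,\cdot)\|_\alpha\qquad(\alpha>1).$$

Applied to $P^n$, this also determines every $F_{\alpha,n}$.

**Related Formalisms.** For $Q=P_{XY}Q_{U|X}$, the true label is itself a relabelling, so

$$I(X;U\mid Y)\le\Gamma(Q)\le I(X;U).$$

Thus $B_1$ lies between the information bottleneck and CEB curves. It equals the former when a universal label exists, and Corollary 2(1) is then the standard Doeblin contraction bound. It equals the latter when labels are deterministic. Lemma 2 shows that $\Gamma$ is Fischer's variational CEB cost with the backward encoder evaluated at the worst plausible label.

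The number $\rho$ goes back to Shannon's (1956) work on zero-error capacity. Liao et al. (2018) show that $\log\rho$ is the least maximal leakage of a channel confined to a given support, and our upper bound in Theorem 2 uses their channel as a relabelling. Theorem 3 is an analogue of the linear programs of Kairouz et al. (2016) for local differential privacy and of Grosse et al. (2023) for pointwise maximal leakage.

**Takeaways.** Label noise alone does not force utility below leakage. What matters is which labels the noise can produce. One universal label is enough to impose (1). Without one, utility can exceed leakage by as much as $\log\rho$ per record.

## 4. Worked Examples

**Uniform Label Noise.** Let $Y$ be a uniform bit $X$ flipped with probability $p\in(0,1/2)$. Both labels are universal, so $B_1$ is the information bottleneck curve. By Wyner & Ziv (1973), for $\gamma\le1$ this curve is $1-h(p+r-2pr)$, where $r\le1/2$ solves $h(r)=1-\gamma$. For $p=0.1$ and $\gamma=0.5$, the exact limit is about $0.30$ bits, while (1) allows $0.5$.

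**Noise Between Neighbouring Classes.** Let $X$ be uniform on $\mathbb Z_m$, and let $Y$ be $X$ or $X+1$ with equal probability. No input determines its label. By (2), zero leakage forces $W(\cdot\mid x)=W(\cdot\mid x+1)$ for all $x$, and hence zero utility.

Now release a uniformly random arc of $L<m$ consecutive points containing $X$. Each arc has weight $1/L$, and each $\mathbb X_y$ meets $L+1$ arcs. Given the arc, $Y$ takes $L-1$ values with probability $1/L$ and two with probability $1/(2L)$. Therefore

$$\mathcal L(X\to Z\mid Y)=\log(1+1/L),\qquad I(Y;Z)=\log(m/L)-1/L.$$

With $m=L^2$ and $L\to\infty$, the leakage of a single record tends to zero while its utility tends to infinity.

**The Effect of Batching.** Let $Y$ be a uniform bit. Let $X=Y$, except that with probability $\epsilon$ the input is an unreadable symbol $*$. Any relabelling, together with the indicator of $X=*$, determines $X$. So $U=X$ has $\Gamma\le h(\epsilon)$, and $B_1(h(\epsilon))=I(X;Y)=1-\epsilon$.

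For a single record, (2) puts both $W(\cdot\mid0)$ and $W(\cdot\mid1)$ within total variation distance $2^\gamma-1$ of $W(\cdot\mid *)$. The information carried by a binary-input channel is at most the total variation distance between its rows, so $F_{1,1}(\gamma)\le2(2^\gamma-1)$. At $\epsilon=0.01$ and $\gamma=h(\epsilon)$, a single record yields under $0.12$ bits, whereas large batches approach $0.99$ bits per record.

## 5. Limitations and Future Work

We prove that $B_\alpha(\gamma)$ is attained only for $\gamma>0$, and only asymptotically. The feature map that attains it needs to know $P$ and to see the whole batch. A budget of $n\gamma$ for the batch does not guarantee a budget of $\gamma$ for each record in it.

The programs in Definition 2 and Theorem 3 are finite-dimensional, but we do not claim that they can be solved efficiently. Finally, Stadler et al. also suggest restricting the adversary to efficiently identifiable attributes. We do not address that question.

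## 6. Conclusions

We have determined how much utility the least-privilege principle permits on any finite data distribution. For one record the answer is a linear program. For many records it is a bottleneck problem with adversarial relabelling. The earlier bound (1) holds for all distributions with a given support precisely when that support has a universal label.

## Impact Statement

These results show when least-privilege representations can be useful. They concern leakage beyond the label only, and give no protection against harmful inferences from the label itself. Our feasibility results also rely on exact zeros in $P$, which finitely many samples cannot certify.

## A. Formal Details

**Arimoto's Entropy.** The following variational formula is standard. We include its proof because we need the equality cases.

**Lemma 1.** *If $(Y,Z)$ has law $R$ and $\alpha\in(1,\infty]$, then*

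$$H_\alpha(Y\mid Z)=\min_Q\{H_Q(Y\mid Z)+\beta D(Q\|R)\}.$$

*When $Z$ is constant, the only minimiser for $\alpha<\infty$ is $Q\propto R^\alpha$. For $\alpha=\infty$, the minimisers are then the laws supported on the most likely values of $Y$.*

*Proof.* Put $c_z=\|R(\cdot,z)\|_\alpha$, $c=\sum_zc_z$ and $Q^*(z)=c_z/c$. For $\alpha<\infty$, put $Q^*(y\mid z)=(R(y,z)/c_z)^\alpha$. Since $\beta/\alpha=\beta-1$, the objective equals

$$-\beta\log c+\beta D(Q_Z\|Q_Z^*)+(\beta-1)D(Q_{Y|Z}\|Q^*_{Y|Z}\mid Q_Z).$$

For $\alpha=\infty$, it equals

$$-\log c+D(Q_Z\|Q_Z^*)+\mathbb E_Q\log\frac{c_Z}{R(Y,Z)}.$$

In each case the first term is $H_\alpha(Y\mid Z)$. The other two terms are non-negative and can vanish together, which gives the formula and its minimisers. ∎

**Relabelling Leakage.** For a strictly positive kernel $q(u\mid y)$, define

$$\ell_q(u,x)=\max_{y\in N(x)}\log\frac{Q(u\mid x)}{q(u\mid y)}\qquad\text{whenever }Q(u\mid x)>0.$$

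**Lemma 2.** *The function $\Gamma$ is non-negative, and it is continuous for each fixed $\mathbb U$. It does not increase when $U$ is replaced by a function of $U$. Moreover,*

$$\Gamma(Q)=\inf_q\mathbb E_Q\,\ell_q(U,X).\tag{6}$$

*Proof.* A relabelling that ignores $U$ has $I(U;Y')\le I(U;X)$, so $\Gamma\ge0$. Next,

$$\Gamma(Q)=\max_V\,H(U\mid Y')-H(U\mid X).\tag{7}$$

This is the maximum of a jointly continuous function over a fixed compact set, so it is continuous in $Q$.

Let $\tilde U=f(U)$, and draw $Y'$ from $(\tilde U,X)$ by an optimal relabelling for that pair. This is also a relabelling for $(U,X)$. The value it gives in (7) for $U$ exceeds the value for $\tilde U$ by

$$H(U\mid\tilde U,Y')-H(U\mid\tilde U,X).$$

This difference is non-negative because $H(U\mid\tilde U,X)=H(U\mid\tilde U,X,Y')$.

For (6), let $\phi(V,q)=\mathbb E\log(1/q(U\mid Y'))$, so that $\inf_q\phi(V,q)=H(U\mid Y')$. The function $\phi$ is continuous, linear in $V$ on a compact convex set, and convex in $q$ on a convex set. Under these conditions Sion's (1958) theorem gives $\max_V\inf_q\phi=\inf_q\max_V\phi$. Finally,

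$$\max_V\phi(V,q)=\mathbb E\max_{y\in N(X)}\log\frac1{q(U\mid y)}.$$

Subtracting $H(U\mid X)$ gives (6). ∎

**Lemma 3.** *The optima in (3) and (4) are attained with $|\mathbb U|\le k$, where $k=|\mathbb X|+|\mathbb Y|+1$.*

*Proof.* Take any candidate $Q$ with $\Delta(Q)<\infty$, and discard values of $U$ of probability zero. Fix $q$, and put $r_u(y)=q(u\mid y)/Q(u)$ and $e(u)=\mathbb E_Q[\ell_q\mid U=u]$. Consider the weights $p\ge0$ that satisfy the $k$ equations

$$\sum_up(u)Q(x\mid u)=Q(x)\ \ \forall x,\qquad\sum_up(u)r_u(y)=1\ \ \forall y,\qquad\sum_up(u)e(u)=\mathbb E_Q\ell_q .$$

They form a polytope of probability vectors that contains $Q_U$.

For such a $p$, let $Q'=p\,Q_{XY|U}$ and $q'(u\mid y)=p(u)r_u(y)$, both restricted to the support of $p$. The law $Q'$ keeps $Q_X$ and $Q_{Y|UX}$, and

$$\frac{Q'(u\mid x)}{q'(u\mid y)}=\frac{Q(u\mid x)}{q(u\mid y)}.$$

So (6) gives $\Gamma(Q')\le\mathbb E_Q\ell_q$. If $Q$ has the form $P_{XY}Q_{U|X}$, then so does $Q'$.

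Both $H_{Q'}(Y\mid U)$ and

$$\Delta(Q')=D(Q_X\|P_X)+D(Q_{Y|UX}\|P_{Y|X}\mid Q'_{UX})$$

are affine in $p$. Choose a vertex $p$ that minimises $H_{Q'}(Y\mid U)+\beta\Delta(Q')$, or just $H_{Q'}(Y\mid U)$ if $\alpha=1$. It has at most $k$ non-zero entries.

Now let $q$ run through a minimising sequence for (6), and take a limit point of the chosen vertices. The limit has at most $k$ non-zero entries. By continuity it satisfies $\Gamma(Q')\le\Gamma(Q)$, and its objective is no worse than that of $Q$. We may therefore fix $|\mathbb U|=k$.

The optima are then attained by continuity, since the feasible set of (3) and the set $\{Q:Q_{XY}\ll P\}$ are non-empty and compact. ∎

**From a Batch to One Record.** The next lemma is the main step. It turns the worst-case constraint (2) on a batch into a constraint on $\Gamma$ for one record.

**Lemma 4.** *Suppose that $W$ has leakage at most $n\gamma$, and let $(X^n,Z)$ have any law $\bar Q\ll P_X^nW$. Let $T$ be independent and uniform on $\{1,\dots,n\}$, put $U=(T,Z,X^{T-1})$, and let $Q$ be the law of $(U,X_T)$. Then*

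$$D(Q_X\|P_X)+[\Gamma(Q)-\gamma]^+\le\frac1nD(\bar Q\,\|\,P_X^nW).$$

*Proof.* All entropies are taken under $\bar Q$ and its extensions. Put

$$t=nH(X_T)-H(X^n)\ge0,\qquad d=D(\bar Q_{Z|X^n}\|W\mid\bar Q_{X^n})\ge0.$$

The chain rule gives $H(X^n\mid Z)=nH(X_T\mid U)$, and also

$$D(\bar Q\|P_X^nW)=nD(Q_X\|P_X)+t+d,\qquad nI(U;X_T)=I(Z;X^n)+t.\tag{8}$$

It therefore suffices to prove that $n\Gamma(Q)\le n\gamma+t+d$.

Let $V$ be an optimal relabelling for $Q$. Using fresh randomness for each $i$, draw

$$Y_i'\sim V\big(\cdot\mid(i,Z,X^{i-1}),X_i\big).$$

Then $Y_i'\in N(X_i)$ for all $i$, and $\Gamma(Q)=I(U;X_T)-I(U;Y'_T)$.

The labels $Y'^{\,i-1}$ are generated from $(Z,X^{i-1})$ alone, so they are conditionally independent of $Y_i'$ given $(Z,X^{i-1})$. Hence

$$H(Y'^{\,n}\mid Z)\ge\sum_iH(Y_i'\mid Z,X^{i-1},Y'^{\,i-1})=\sum_iH(Y_i'\mid Z,X^{i-1})=nH(Y_T'\mid U).$$

Since $H(Y'^{\,n})\le nH(Y_T')$, we obtain $I(Z;Y'^{\,n})\le nI(U;Y_T')$. Together with (8), this gives

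$$n\Gamma(Q)\le t+H(Z\mid Y'^{\,n})-H(Z\mid X^n)=t+d+\mathbb E\log\frac{W(Z\mid X^n)}{\bar Q(Z\mid Y'^{\,n})}.$$

Let $M(z,y^n)=\max_{x^n\sim y^n}W(z\mid x^n)$. Every $Y'_i$ is plausible for $X_i$, so $W(Z\mid X^n)\le M(Z,Y'^{\,n})$. By Jensen's inequality and (2), the last expectation is at most

$$\log\sum_{y^n}\Pr[Y'^{\,n}=y^n]\sum_zM(z,y^n)\le n\gamma.\qquad∎$$

### A.1 Omitted Proofs

**Proof of Theorem 1, part 1.** Let $W$ have leakage at most $n\gamma$, and let $R=P^nW$ be the law of $(X^n,Y^n,Z)$. If $\alpha=1$, put $\bar Q=R$. If $\alpha>1$, let $\bar Q_{Y^nZ}$ attain the minimum in Lemma 1 for $R_{Y^nZ}$, and put $\bar Q=\bar Q_{Y^nZ}R_{X^n|Y^nZ}$. Shannon quantities of the batch are taken under $\bar Q$, and $H_\alpha$ is taken under $R$.

Define $T$ and $U$ as in Lemma 4, and let $Q$ be the law of $(U,X_T,Y_T)$. Then

$$I(X^n;Y^n\mid Z)=\sum_iI(X_i;Y^n\mid Z,X^{i-1})\ge nI_Q(X;Y\mid U),\tag{9}$$

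$$H(Y^n\mid X^n,Z)\le\sum_iH(Y_i\mid Z,X^{i-1},X_i)=nH_Q(Y\mid U,X).\tag{10}$$

*Case $\alpha=1$.* Given $(X^n,Z)$, the labels are independent with laws $P(\cdot\mid X_i)$. So $Q=P_{XY}Q_{U|X}$, and (10) is an equality. Adding it to (9) gives $H(Y^n\mid Z)\ge nH_Q(Y\mid U)$. Lemma 4 gives $\Gamma(Q)\le\gamma$. Therefore

$$I(Y^n;Z)\le nI_Q(Y;U)\le nB_1(\gamma).$$

*Case $\alpha>1$.* Put $b=\mathbb E_Q\log(1/P(Y\mid X))$, which is finite because $\bar Q\ll R$. By the chain rule,

$$D(\bar Q\|R)=D(\bar Q_{X^nZ}\|P_X^nW)+nb-H(Y^n\mid X^n,Z),$$

$$\Delta(Q)=D(Q_X\|P_X)+b-H_Q(Y\mid U,X).$$

We now use the choice of $\bar Q$, followed by (9), (10), $\beta\ge1$ and Lemma 4:

$$\begin{aligned}
H_\alpha(Y^n\mid Z)&=H(Y^n\mid Z)+\beta D(\bar Q\|R)\\
&=I(X^n;Y^n\mid Z)-(\beta-1)H(Y^n\mid X^n,Z)+\beta nb+\beta D(\bar Q_{X^nZ}\|P_X^nW)\\
&\ge n\Big(I_Q(X;Y\mid U)-(\beta-1)H_Q(Y\mid U,X)+\beta b+\beta D(Q_X\|P_X)+\beta[\Gamma(Q)-\gamma]^+\Big)\\
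&=n\Big(H_Q(Y\mid U)+\beta\Delta(Q)+\beta[\Gamma(Q)-\gamma]^+\Big).
\end{aligned}$$

As $H_\alpha(Y^n)=nH_\alpha(Y)$, it follows that $I_\alpha(Y^n;Z)\le nB_\alpha(\gamma)$. ∎

**Proof of Theorem 1, part 2.** Let $Q$ be optimal in (3) or (4), and define $Q(\cdot\mid x)$ arbitrarily if $Q(x)=0$. Put $K=2^{n\gamma}-1>0$, so that $\log K=n\gamma-o(1)$.

Given a positive kernel $q$ and an integer $m\le n$, define a feature map as follows. Draw $U_i\sim Q(\cdot\mid X_i)$ independently for $i\le m$. Release $Z=U^m$ with probability

$$\min\Big\{1,\ K\,2^{-\sum_{i\le m}\ell_q(U_i,X_i)}\Big\},$$

and otherwise release a fixed symbol $\bot$.

If $x^n\sim y^n$, the definition of $\ell_q$ gives

$$W(u^m\mid x^n)\le K\prod_{i\le m}q(u_i\mid y_i).$$

The outputs $u^m$ thus contribute at most $K$ to the sum in (2), and $\bot$ contributes at most $1$. The leakage is at most $\log(K+1)=n\gamma$.

*Case $\alpha=1$.* Fix $\delta\in(0,1)$. Since $\Gamma(Q)\le\gamma$ and $\gamma>0$, (6) provides a $q$ with $(1-\delta)\mathbb E_Q\ell_q<\gamma$. Take $m=\lfloor(1-\delta)n\rfloor$. By the law of large numbers, $\Pr[Z=\bot]\to0$. Hence

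$$I(Y^n;Z)\ge I(Y^n;U^m)-H(U^m\mid Z)\ge mB_1(\gamma)-\Pr[Z=\bot]\,m\log|\mathbb U|.$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.

*Case $\alpha>1$.* Fix $\delta>0$, choose $q$ with $\mathbb E_Q\ell_q\le\Gamma(Q)+\delta$, and take $m=n$. Let $R$ be the resulting law of $(Z,X^n,Y^n)$. Regard $Q^n$ as another law of this triple, with $Z=U^n$. Then

$$\begin{aligned}
D(Q^n\|R)&=n\Delta(Q)+\mathbb E_{Q^n}\Big[\sum_i\ell_q(U_i,X_i)-\log K\Big]^+\\
&\le n\Delta(Q)+[n\,\mathbb E_Q\ell_q-\log K]^++\sqrt{n\operatorname{Var}_Q\ell_q}.
\end{aligned}$$

Lemma 1 and data processing for $D$ give $H_\alpha(Y^n\mid Z)\le nH_Q(Y\mid U)+\beta D(Q^n\|R)$. Therefore

$$F_{\alpha,n}(\gamma)\ge B_\alpha(\gamma)-\beta\delta-O(n^{-1/2}).$$

Let $n\to\infty$ and then $\delta\to0$. In both cases, part 1 supplies the matching upper bound. ∎

**Proof of Corollary 1.** Take $U=(T,Z,X^{T-1})$ from the case $\alpha=1$ of part 1. The prediction $g_T(Z)$ is a function of $U$. By Lemma 2 it is feasible for $a(\gamma)$, and its accuracy in predicting $Y_T$ is the stated average.

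For attainment, apply the construction for $\alpha=1$ to a maximiser of $a(\gamma)$, and predict $U_i$ whenever it is released. The average accuracy is at least $(m/n)(a(\gamma)-\Pr[Z=\bot])$. This tends to $(1-\delta)a(\gamma)$, and $\delta$ is arbitrary.

Finally,

$$\mathbb E_Q\ell_q=\sum_{x,u}P(x)\max_{y\in N(x)}Q(u\mid x)\log\frac{Q(u\mid x)}{q(u\mid y)}$$

is jointly convex in $(Q_{U|X},q)$. By (6), $\Gamma$ is convex in $Q_{U|X}$, and the objective $\Pr[U=Y]$ is linear. ∎

**Proof of Corollary 2.** Let $y_0$ be universal. The constant relabelling $Y'=y_0$ shows that $\Gamma(Q)=I_Q(U;X)$.

For item 1, write $P(y\mid x)=\tau\nu(y)+(1-\tau)P'(y\mid x)$, where $\nu(y)=\min_xP(y\mid x)/\tau$ and $P'$ is a kernel. Then $Y$ can be generated from a copy of $X$ that is independently erased with probability $\tau$. Data processing gives $I(Y;U)\le(1-\tau)I(X;U)\le(1-\tau)\gamma$.

For $\alpha>1$, we use the identities

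$$\Delta(Q)=D(Q_{XY}\|P)+I_Q(Y;U\mid X),\qquad I_Q(Y;U)=I_Q(X;U)+I_Q(Y;U\mid X)-I_Q(X;U\mid Y).$$

For any $P$, they give

$$H_Q(Y\mid U)+\beta\Delta(Q)=H_\alpha(Y)-I_Q(X;U)+E(Q),\tag{11}$$

where

$$\begin{aligned}
E(Q)={}&\big(H_Q(Y)+\beta D(Q_Y\|P_Y)-H_\alpha(Y)\big)+\beta D(Q_{X|Y}\|P_{X|Y}\mid Q_Y)\\
&+(\beta-1)I_Q(Y;U\mid X)+I_Q(X;U\mid Y).
\end{aligned}$$

All four terms are non-negative, the first by Lemma 1. Writing $I=I_Q(X;U)$, we get

$$\gamma-B_\alpha(\gamma)=\min_Q\big\{E(Q)+\beta[I-\gamma]^+-(I-\gamma)\big\}\ge0 .$$

The minimum is attained, so equality requires a $Q$ with $E(Q)=0$ and $I\ge\gamma$.

Let $\alpha<\infty$ and $E(Q)=0$. Then $Q_Y\propto P_Y^\alpha$ and $Q_{X|Y}=P_{X|Y}$, so $Q(x,y_0)>0$ for all $x$. Both $Y-X-U$ and $X-Y-U$ hold, so

$$Q(u\mid x)=Q(u\mid x,y_0)=Q(u\mid y_0)\quad\text{for all }x.$$

Thus $I=0<\gamma$, which proves item 2.

Let $\alpha=\infty$. Then $E(Q)=0$ means that $Q_Y$ is supported on the most likely labels, $Q_{X|Y}=P_{X|Y}$, and $X-Y-U$. These conditions imply $I\le I_Q(X;Y)\le C$, so equality requires $\gamma\le C$. Conversely, if $\gamma\le C$, a capacity-achieving $Q_Y$ with $Q_{X|Y}=P_{X|Y}$ and $U=Y$ makes the minimum zero. This proves item 3. ∎

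**Proof of Theorem 2.** *Upper bound.* Let $v$ be optimal in (5). Draw $Y'$ from $N(X)$ with probabilities proportional to $v$, ignoring $U$. This kernel satisfies $V(y\mid x)\le v_y$, and $v/\rho$ is a probability vector. So for every $Q$,

$$I(U;Y')\le I(X;Y')\le\mathbb E\log\frac{V(Y'\mid X)}{v_{Y'}/\rho}\le\log\rho .$$

Hence $I_Q(X;U)\le\Gamma(Q)+\log\rho$. For $\alpha=1$, data processing gives $B_1(\gamma)\le\gamma+\log\rho$. For $\alpha>1$, (11) gives

$$B_\alpha(\gamma)\le\sup_Q\big\{I_Q(X;U)-\beta[\Gamma(Q)-\gamma]^+\big\}\le\gamma+\log\rho.$$

These bounds hold for all $\gamma\ge0$.

*Lower bound.* Let $w$ be an optimal vertex of the second program in (5), and let $A$ be its support. Because $w$ is a vertex, some $|A|$ of the label constraints are linearly independent on the coordinates in $A$. Their square incidence matrix has a non-zero term in its determinant. That term gives an injection $\sigma:A\to\mathbb Y$ with $\sigma(x)\in N(x)$.

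Put $\mu=w/\rho$, and let $Q$ be the law under which $U=X\sim\mu$ and $Y=\sigma(X)$. We compute $\Gamma$ with the fixed support $G$ throughout. For any relabelling, the event $Y'=y$ confines $X$ to $\mathbb X_y$, and $\mu(\mathbb X_y)\le1/\rho$. Therefore $I(X;Y')\ge\log\rho$, and

$$0\le\Gamma(Q)\le H(\mu)-\log\rho.$$

Fix any $\gamma>H(\mu)-\log\rho$. Let $P^0$ be supported on the pairs $(x,\sigma(x))$, $x\in A$, with masses proportional to $\mu(x)^{1/\alpha}$. For $\alpha=\infty$ these masses are equal. Let $P^\epsilon$ mix $P^0$ with the uniform law on $G$, giving the latter weight $\epsilon>0$. Then $P^\epsilon$ has support $G$. Write $B^\epsilon_\alpha$ for its bottleneck function.

If $\alpha=1$, take $U=X$ under $P^\epsilon$. By continuity of $\Gamma$, this is feasible in (3) for small $\epsilon$, and its utility tends to $H(\mu)$.

If $\alpha>1$, substitute $Q$ into (4). As $\epsilon\to0$,

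$$B^\epsilon_\alpha(\gamma)\ge H_\alpha(P_Y^\epsilon)-\beta D(Q_{XY}\|P^\epsilon)\longrightarrow H_\alpha(P^0_Y)-\beta D(Q_Y\|P_Y^0)=H(\mu).$$

The last equality holds because $Q_Y$ is a minimiser in Lemma 1 for $P_Y^0$.

In both cases the supremum in the theorem is at least $H(\mu)-\gamma$. Letting $\gamma$ decrease to $H(\mu)-\log\rho$ shows that it is at least $\log\rho$.

*Single records.* If a universal label exists, then $\rho=1$, and the inequality follows from the upper bound and Theorem 1.

Otherwise, choose an inclusion-minimal set $\{x_1,\dots,x_t\}$ that is contained in no $\mathbb X_y$. Every input has a plausible label, so $t\ge2$. By minimality, for each $i$ there is a label $y_i$ that is plausible for every $x_j$ with $j\ne i$, but not for $x_i$. These labels are distinct, and the pairs $(x_i,y_{i+1})$ lie in $G$, with indices taken modulo $t$.

Let $Z=i$ on input $x_i$, and let $Z$ be uniform on $\{1,\dots,t\}$ on every other input. Each $\mathbb X_y$ misses some $x_i$. So for every distribution with support $G$, (2) gives

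$$\mathcal L(X\to Z\mid Y)\le\log(t-1+1/t)<\log t.$$

Under the uniform law on the pairs $(x_i,y_{i+1})$, we have $I_\alpha(Y;Z)=\log t$. Mixing in a small amount of the uniform law on $G$ gives a distribution with support $G$. By continuity of $I_\alpha$, its utility exceeds its leakage. ∎

**Proof of Theorem 3.** Given $W$ and a non-empty set $A$, let $\lambda_{z,A}$ be the Lebesgue measure of the set of thresholds $t>0$ for which $\{x:W(z\mid x)>t\}=A$. Then

$$W(z\mid x)=\sum_{A\ni x}\lambda_{z,A},\qquad\max_{x\in\mathbb X_y}W(z\mid x)=\sum_{A:\,A\cap\mathbb X_y\ne\emptyset}\lambda_{z,A}.$$

Put $\lambda_A=\sum_z\lambda_{z,A}$. Summing the first identity over $z$ shows that $\lambda$ defines a subset map. By (2), the leakage of a subset map is

$$\log\max_y\sum_{A:\,A\cap\mathbb X_y\ne\emptyset}\lambda_A.$$

By the second identity, this equals the leakage of $W$. Mapping $A$ to $z$ with probability $\lambda_{z,A}/\lambda_A$ recovers $W$.

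Post-processing cannot increase $I_\alpha$. This is data processing for $\alpha=1$, and the triangle inequality for $\|\cdot\|_\alpha$ otherwise. So $F_{\alpha,1}(\gamma)$ is the best utility of a subset map with $\lambda\in\Lambda_\gamma$. For such a map, $\Pr[Y=y,Z=A]=\lambda_AP(A,y)$. Substituting this into the definition of $I_\alpha$ gives both formulas. ∎
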